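\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dW}{\mathbb{W}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\estf}{\wh{f}_{T}}
\newcommand{\estb}{\wh{b}_{T}}
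\newcommand{\este}{\wh{e}_{T}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Diffusions driven by Ornstein-Uhlenbeck processes]
{On the nonparametric estimation of diffusions driven by Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a $d$-dimensional diffusion driven by a positive recurrent Ornstein-Uhlenbeck process and observed continuously on $[0,T]$. Its drift is an unknown confining Lipschitz function of H\"older smoothness $\beta>1$. When the parameter of the noise is known, the minimax $L^1$ risk on a cube is of exact order $\max(T^{-1/2},T^{-\beta/(\beta+d+1)})$, which is the parametric rate as soon as $\beta\geq d+1$. Up to an affine map of its values, the drift has minimax rate $T^{-\beta/(\beta+d+1)}$, and this rate is attained without knowing the parameter of the noise.
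\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}

The nonparametric estimation of the drift of an ergodic diffusion
\begin{equation}
\label{BM}
\dd X_t=b(X_t)\dd t+\dd W_t
\end{equation}
in $\dR^d$, observed on $[0,T]$, is well understood. If $b$ has smoothness $\beta$, the minimax rate is the regression rate $T^{-\beta/(2\beta+d)}$, see \cite{D05}, \cite{K04} for $d=1$ and \cite{DR07}, \cite{S15} for higher dimensions. Less is known when the noise has dependent increments. Parametric nonlinear drifts are estimated in \cite{HR23}, \cite{PTV20} under fractional noise, and in \cite{DGLW26} under exponentially correlated forcing. For regression with a random design, Yang \cite{Y01} showed that, within a wide class of error processes, dependence either leaves the minimax rate unchanged or slows it down.

\medskip

Bercu, Pro\"ia and Savy \cite{BPS14} replaced the Brownian motion in \eqref{BM} by an Ornstein-Uhlenbeck process, and treated the scalar linear drift $b(x)=\theta x$. We consider their equation with an unknown nonlinear drift $b:\dR^d\to\dR^d$,
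\begin{equation}
\label{MOD}
\left\{
\begin{array}{rcl}
\dd X_t&=&b(X_t)\dd t+\dd V_t,\vspace{1ex}\\
\dd V_t&=&\rho V_t\dd t+\dd W_t,
\end{array}
\right.
\end{equation}
where $\rho<0$, $X_0=V_0=0$, $(W_t)$ is a standard Brownian motion in $\dR^d$, and only $(X_t)_{0\leq t\leq T}$ is observed. We know of no earlier nonparametric result for \eqref{MOD}, and there are two reasons to look for one. The first is that $\dd V$ is the green noise of the physics literature, where it is coupled to nonlinear forces \cite{GS98}. The second is a fact at the heart of \cite{BPS14}, namely that for a linear drift the integral $\int_0^tX_s\dd s$ is itself stable. Its nonlinear counterpart is the identity
\begin{equation}
\label{DEFY}
Y_t:=\int_0^tb(X_s)\dd s=X_t-V_t .
\end{equation}
The integral of $b$ along the path stays bounded in probability, whereas that of a typical centered function spreads like $\sqrt t$. Thus $b$ is a cointegrating vector in a space of functions. In finite dimension, cointegrating vectors can be estimated at the rate $1/T$, see Stock \cite{S87}.

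\medskip

We determine what this is worth in infinite dimension. Let $b$ range over a ball of confining Lipschitz drifts of H\"older smoothness $\beta>1$, in which several wells are allowed. Measure the error in $L^1$ on a cube, and put
\begin{equation}
\label{RATE}
\eps_T=T^{-\beta/(\beta+d+1)}.
\end{equation}
\begin{itemize}
\item The shape of $b$, that is $b$ up to an affine map of its values, has minimax rate exactly $\eps_T$. The same is true of $b$ itself if it is a known linear function outside a cube. This rate always beats the Brownian one, and it beats $T^{-1/2}$ when $\beta>d+1$.
\item For known $\rho$, the drift itself has minimax rate exactly $\max(T^{-1/2},\eps_T)$. Hence, for $\beta\geq d+1$, the whole function is estimated at the same rate as the single parameter $\theta$. The upper bound persists for unknown $\rho$, away from the drifts $\theta x+v$, among which lie the non-identifiable cases.
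\end{itemize}

The exponent can be guessed as follows. Cut $[0,T]$ into blocks of length $\ell$. On each block, a tapered integral of $b(X_t)$ is of order $\ell^{-1/2}$. That of another function $f$ is of order $\sqrt\ell$ times a norm of $f$ with one negative derivative. Each block therefore yields one linear equation on $b$, with precision $1/\ell$ in that norm. At this precision there are $\ell^{d/(\beta+1)}$ unknowns and $T/\ell$ equations. Equating these numbers and interpolating gives \eqref{RATE}.

The proof of the upper bound follows the small-ball method \cite{M15}, \cite{SMTJR18}. Its main step is a quantitative version of the statement that, up to constants, only linear combinations of the coordinates of $b$ have stable integrals. We obtain it from a forward-backward martingale identity, in the spirit of Lyons and Zheng \cite{LZ88}, combined with Nummelin's splitting \cite{N78} and an inequality of Esseen \cite{E68}. For the lower bound we use Fano's lemma with a reference law outside the model, as in \cite{YB99}. Here this law is built from a tracking filter.

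\medskip

Section \ref{SC-EST} defines the estimators. Section \ref{SC-MR} contains the upper and lower bounds, whose proofs use lemmas gathered in Section \ref{SC-TOOLS}. In Section \ref{SC-TEST}, we return to the testing problem of \cite{BPS14} and test $\rho=0$ with no parametric assumption on the drift.

\section{MINIMUM CONTRAST ESTIMATION}
\label{SC-EST}

Fix $d\geq1$, $\beta>1$, $\kappa>0$, $L\geq2\kappa$, and a compact interval $\cI\subset(-\infty,0)$, possibly a single point. Let $k=\lceil\beta\rceil-1$. Denote by $\cB$ the set of $C^k$ maps $b:\dR^d\to\dR^d$ whose derivatives of orders $1,\dots,k$ are bounded by $L$ in operator norm, whose $k$-th derivative is $(\beta-k)$-H\"older with constant $L$, and which satisfy
\begin{equation}
\label{CONF}
\langle b(x),x\rangle\leq L|x|-\kappa|x|^2\qquad\text{for all }x\in\dR^d.
\end{equation}
Condition \eqref{CONF} implies $|b(0)|\leq L$, so $\cB$ is compact for locally uniform convergence. Let $\cB_0$ be the set of $b\in\cB$ such that $b(x)=-\kappa x$ outside $[0,1]^d$.

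Unless otherwise stated, $b\in\cB$, $\rho\in\cI$ and $T$ is large. The positive constants $c,C$ may depend on $d,\beta,\kappa,L,\cI$ and on fixed auxiliary quantities, such as radii or orders of moments. They never depend on $b$, $\rho$ or $T$. We write $D_r=[-r,r]^d$ and define the shape loss by
\begin{equation*}
\dist_r(f,b)=\inf\bigl\{\|Mf+v-b\|_{L^1(D_r)}:\ M\in\dR^{d\times d},\ v\in\dR^d\bigr\}.
\end{equation*}

The shape is estimated from the first half of the path. Put
\begin{equation*}
n=\bigl\lceil T^{d/(\beta+d+1)}\bigr\rceil,\qquad \ell=\frac{T}{2n},\qquad
w(t)=\max\bigl(-1,\min(1,\sqrt2\sin2\pi t)\bigr).
\end{equation*}
The window $w$ vanishes at $0$ and $1$, has zero integral on $[0,1]$, and equals $1$ on $[1/8,3/8]$. Our contrast is
\begin{equation*}
\Gamma_T(f)=\frac1n\sum_{j=0}^{n-1}|A_j(f)|
\qquad\text{where}\qquad
A_j(f)=\int_{j\ell}^{(j+1)\ell}w\Bigl(\frac t\ell-j\Bigr)f(X_t)\dd t .
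\end{equation*}
Let $G$ be the convolution kernel of $(1-\frac12\Delta)^{-1}$, and set
\begin{equation*}
\|f\|_*=\sup_{x\in\dR^d}\frac{|G*f(x)|+|\nabla G*f(x)|}{(1+|x|)^{\beta+3}}.
\end{equation*}
Let $\cN_T\subset\cB$ be a $(1/\ell)$-net of $\cB$ for this norm, of minimal cardinality. Lemma \ref{L-ENT} shows that $\log|\cN_T|\leq Cn$. We define
\begin{equation}
\label{DEFF}
\estf\in\mathop{\mathrm{argmin}}_{f\in\cN_T}\Gamma_T(f).
\end{equation}
This estimator does not involve $\rho$.

The second half of the path is used to find the missing affine map. For a trial drift $f$, a trial value $\gamma$ of $\rho$, an integer $j$ and $0\leq t\leq1$, we form the residuals
\begin{gather*}
V_j^{f}(t)=X_{j+t}-X_j-\int_j^{j+t}f(X_s)\dd s,\\
W_j^{f,\gamma}(t)=V_j^f(t)-\gamma\int_0^tV_j^f(s)\dd s,\qquad
B_j^{f,\gamma}(t)=W_j^{f,\gamma}(t)-tW_j^{f,\gamma}(1).
\end{gather*}
At the true values, we have
\begin{equation}
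\label{TRUE}
W_j^{b,\rho}(t)=W_{j+t}-W_j+\rho tV_j,
\end{equation}
so that $B_j^{b,\rho}$ is a Brownian bridge. Take an integer $K$, times $t_1,\dots,t_K\in[0,1]$, bounded continuous real functions $g_1,\dots,g_K$ on $C([-K,0];\dR^d)$, and a level $R\geq1$. With $\chi(s)=\min(1,(2-s)_+)$, let
\begin{equation*}
\Psi_j(f,\gamma)=\chi\biggl(\frac{|X_j|+|W_j^{f,\gamma}(1)|+\|B_j^{f,\gamma}\|_\infty}{R}\biggr)
\Bigl(g_i(X_{j+\cdot})\,B_j^{f,\gamma}(t_i)\Bigr)_{1\leq i\leq K}.
\end{equation*}
Denote by $\overline\Psi_T$ the average of the $\Psi_j$ over $T/2+K\leq j\leq T-1$. We choose $(\wh M_T,\wh v_T,\wh\rho_T)$ to minimize $|\overline\Psi_T(M\estf+v,\gamma)|$ over $|M|+|v|\leq C_1$ and $\gamma\in\cI$, and we put
\begin{equation}
\label{DEFB}
\estb=\wh M_T\estf+\wh v_T .
\end{equation}
The quantities $C_1,K,t_i,g_i,R$ are fixed in Section \ref{SC-MR}. They depend only on the parameter set.

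\section{MAIN RESULTS}
\label{SC-MR}

We begin with the estimation of the shape.

\begin{thm}
\label{T-UP}
For every $r\geq1$, the estimator \eqref{DEFF} satisfies
\begin{equation*}
\sup_{\rho\in\cI}\ \sup_{b\in\cB}\ \dE\bigl[\dist_r(\estf,b)\bigr]\leq C\,T^{-\beta/(\beta+d+1)}.
\end{equation*}
\end{thm}

\begin{proof}
By \eqref{DEFY} and an integration by parts,
\begin{equation*}
A_j(b)=-\frac1\ell\int_{j\ell}^{(j+1)\ell}w'\Bigl(\frac t\ell-j\Bigr)Y_t\dd t .
\end{equation*}
Since $w'$ has zero integral, inequality \eqref{VAR1} below gives $\dE|A_j(b)|^2\leq C/\ell$. Pick $f_0\in\cN_T$ with $\|f_0-b\|_*\leq1/\ell$. Then $f_0-b=U-\frac12\Delta U$ with $U=G*(f_0-b)$. Since $w$ has zero integral, \eqref{VAR2} gives $\dE|A_j(f_0-b)|^2\leq C/\ell$. Hence
\begin{equation}
\label{SMALL}
\dE\bigl[\Gamma_T(\estf)^2\bigr]\leq\dE\bigl[\Gamma_T(f_0)^2\bigr]\leq C/\ell .
\end{equation}

Let $\cQ_r$ be the set of smooth real functions $q$, compactly supported in the interior of $D_r$, such that
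\begin{equation}
\label{DEFQ}
\|\nabla q\|_\infty\leq1,\qquad\int q\dd x=0,\qquad\int bq\dd x=0,
\end{equation}
and put $[f]_r=\sup_{q\in\cQ_r}|\int fq\dd x|$. Note that $[f]_r\leq C$ on $\cB$. Let $r_0=(L+1)/\kappa$. By Lemma \ref{L-INT}, each $f\in\cB$ can be written as
\begin{equation}
\label{DEC}
f=M_fb+v_f+e_f,\qquad |M_f|+|v_f|\leq C,
\end{equation}
in such a way that, for all $r\geq r_0$,
\begin{equation}
\label{INT}
\|e_f\|_{L^1(D_r)}\leq C[f]_{r+1}^{\beta/(\beta+1)},\qquad
\|e_f\|_{L^\infty(D_r)}\leq C[f]_{r+1}^{1/(d+2)}.
\end{equation}
Lemma \ref{L-SB} shows that, for every $r\geq r_0$ and $p\geq2$, there is $r'\geq r$ such that, with probability at least $1-C/\ell$,
\begin{equation}
\label{SB}
[f]_r\leq C\Bigl(\ell^{-1/2}\,\Gamma_T(f)+\ell^{-1+1/p}\,\|e_f\|_{L^\infty(D_{r'})}\Bigr)
\qquad\text{for all }f\in\cN_T .
\end{equation}

We take $p=2(d+2)$, write $\este=e_{\estf}$, and use \eqref{SB} twice. By \eqref{SMALL}, we have $\Gamma_T(\estf)\leq1$ with probability at least $1-C/\ell$. The functions $e_f$ are uniformly bounded on every cube. Therefore \eqref{SB}, with $r'+1$ in place of $r$, gives $[\estf]_{r'+1}\leq C\ell^{-1/2}$. By \eqref{INT}, it follows that $\|\este\|_{L^\infty(D_{r'})}\leq C\ell^{-1/p}$. Inserting this in \eqref{SB}, we obtain
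\begin{equation*}
[\estf]_r\leq C\bigl(\ell^{-1/2}\,\Gamma_T(\estf)+\ell^{-1}\bigr)
\end{equation*}
with probability at least $1-C/\ell$. Together with \eqref{SMALL}, this shows that $\dE[\estf]_r\leq C/\ell$ for every $r$.

Let $\Omega_T=\{\|\este\|_{L^\infty(D_{r_0})}\leq1/2\}$. As $\ell^{-\beta/(\beta+1)}\leq C\eps_T$, we deduce from \eqref{INT} and the inequalities of Jensen and Markov that, for every $r$,
\begin{equation}
\label{REM}
\dE\|\este\|_{L^1(D_r)}\leq C\eps_T\qquad\text{and}\qquad\dP(\Omega_T^c)\leq C\eps_T .
\end{equation}
On $\Omega_T$, Lemma \ref{L-INT} shows that $M^*=M_{\estf}^{-1}$ exists and is bounded. With $v^*=-M^*v_{\estf}$, we then have
\begin{equation}
\label{STAR}
M^*\estf+v^*=b+M^*\este,\qquad|M^*|+|v^*|\leq C_1,
\end{equation}
which fixes the constant $C_1$. Since the loss is bounded, the theorem follows from \eqref{REM} and \eqref{STAR}.
\end{proof}

This rate cannot be improved, even if $\rho$ and the tails of $b$ are known.

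\begin{thm}
\label{T-LOW}
For every $r\geq1$, every $\rho\in\cI$ and every estimator $\wt f_T$ based on $(X_t)_{0\leq t\leq T}$,
\begin{equation*}
\sup_{b\in\cB_0}\dE\bigl[\dist_r(\wt f_T,b)\bigr]\geq c\,T^{-\beta/(\beta+d+1)}.
\end{equation*}
\end{thm}

\begin{proof}
Let $m=\lceil T^{1/(\beta+d+1)}\rceil$, $\tau=c_1m^{-\beta}$ and $\lambda=\tau/m$, where $c_1\leq1$ will be chosen small. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and let $\mathbf e$ be the first basis vector. For $\sigma\in\{0,1\}^{m^d}$, indexed by $i\in\{0,\dots,m-1\}^d$, put
\begin{equation*}
u_\sigma(x)=\frac{\tau}{m^2}\sum_i\sigma_i\,\psi(mx-i),\qquad h_\sigma=\tfrac12\Delta u_\sigma,\qquad
b_\sigma(x)=-\kappa x+h_\sigma(x)\,\mathbf e .
\end{equation*}
Then $|h_\sigma|\leq C\tau$ and $|u_\sigma|+|\nabla u_\sigma|\leq C\lambda$. Moreover $b_\sigma\in\cB_0$ if $c_1$ is small. The Varshamov-Gilbert lemma \cite{T09} provides a set $\Sigma$ with $\log|\Sigma|\geq cm^d$ such that $\|h_\sigma-h_{\sigma'}\|_{L^1}\geq c\tau$ for distinct $\sigma,\sigma'\in\Sigma$.

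We claim that, for some $c_2>0$, no function $f$ satisfies $\dist_r(f,b_\sigma)<c_2\tau$ for two distinct elements $\sigma,\sigma'$ of $\Sigma$. Consider the $d+2$ functions given by $1$, the coordinates of $b_\sigma$, and $(h_\sigma-h_{\sigma'})/\tau$. Any combination of them whose coefficients have unit $\ell^1$ norm has $L^1(D_r)$ norm at least $c$. This is seen by looking first at $[-1,0]^d$, where the last function vanishes, and then at $[0,1]^d$. If $f$ existed, each of these functions would be within $2c_2$ of the span of $1$ and the coordinates of $f$. This span has dimension at most $d+1$, which is a contradiction for $2c_2<c$.

Let $\dP_\sigma$ be the law of the observation under $b_\sigma$. By Fano's lemma, it now suffices to find one law $\dQ$ such that
\begin{equation}
\label{FANO}
\max_{\sigma\in\Sigma}\KL(\dP_\sigma,\dQ)\leq\tfrac14\log|\Sigma| .
\end{equation}
By \eqref{MOD} and \eqref{DEFY}, the observation satisfies $\dd X_t=a_t^b\dd t+\dd W_t$, where
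\begin{equation}
\label{DRIFT}
a_t^b=b(X_t)+\rho X_t-\rho\int_0^tb(X_s)\dd s .
\end{equation}
For $\xi\in\dR$, let $a^\xi_t$ be the functional \eqref{DRIFT} associated with the drift $-\kappa x+\xi\mathbf e$. Let $\dQ_\xi$ be the law of the solution, started at $0$, of the linear equation
\begin{equation*}
\dd X_t=(a_t^\xi+F_t)\dd t+\dd W_t,\qquad
F_t=\lambda\int_0^te^{-\lambda(t-s)}\bigl(\dd X_s-a_s^\xi\dd s\bigr).
\end{equation*}
The filter $F_t$ tracks the slowly varying part of the error in the drift. Under $\dP_\sigma$, Fubini's theorem gives
\begin{equation}
\label{TRACK}
a_t^{b_\sigma}-a_t^\xi-F_t=\bigl(h_\sigma(X_t)-\xi-(\lambda+\rho)S_t\bigr)\mathbf e-\lambda\int_0^te^{-\lambda(t-s)}\dd W_s,
\end{equation}
where
\begin{equation*}
S_t=\int_0^te^{-\lambda(t-s)}\bigl(h_\sigma(X_s)-\xi\bigr)\dd s .
\end{equation*}
Corollary \ref{C-VAR} associates with $h_\sigma$ a centering constant of modulus at most $C\lambda$. Choose $\xi$ within $T^{-2}$ of this constant, in the grid $T^{-2}\dZ\cap[-1,1]$. Then \eqref{VAR2} yields
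\begin{equation*}
\dE[S_t^2]\leq C\lambda+C(T^2\lambda)^{-2}\leq C\lambda .
\end{equation*}
Since $\beta>1$, we also have $\tau^2\leq\lambda$. Hence \eqref{TRACK} has second moment at most $C\lambda$, and Girsanov's theorem gives $\KL(\dP_\sigma,\dQ_\xi)\leq CT\lambda\leq Cc_1m^d$. Here $C$ does not depend on $c_1$, provided that $T$ is large. If $\dQ$ is the uniform mixture of the $\dQ_\xi$ over the grid, then
\begin{equation*}
\KL(\dP_\sigma,\dQ)\leq Cc_1m^d+\log(2T^2+1).
\end{equation*}
This implies \eqref{FANO} for $c_1$ small and $T$ large. As $\tau$ is of order $\eps_T$, the proof is complete.
\end{proof}

\begin{cor}
\label{C-TAILS}
For every $r\geq1$ and $\rho\in\cI$, the minimax risk over $\cB_0$ for the norm of $L^1(D_r)$ is of exact order $T^{-\beta/(\beta+d+1)}$. This order is attained without knowing $\rho$.
\end{cor}

\begin{proof}
The lower bound holds because $\dist_r(f,b)\leq\|f-b\|_{L^1(D_r)}$. For the upper bound, choose $(M,v)$ with $|M|+|v|\leq C_1$ to minimize the $L^1$ distance on $[-1,0]^d$ between $M\estf+v$ and $-\kappa x$. On $\Omega_T$, the minimum is at most $C\|\este\|_{L^1(D_r)}$ by \eqref{STAR}. By \eqref{DEC}, we can write $M\estf+v=M'b+v'+M\este$. Restricting this identity to $[-1,0]^d$ gives $|M'-I|+|v'|\leq C\|\este\|_{L^1(D_r)}$. We conclude by \eqref{REM}.
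\end{proof}

When the tails are unknown as well, the affine map has to be estimated. This has a parametric cost.

\begin{thm}
\label{T-FULL}
Let $r\geq1$.
\begin{enumerate}
\item[(i)] If $\rho<0$ is known, then, with the infimum taken over all estimators,
\begin{equation*}
c\max\bigl(T^{-1/2},\eps_T\bigr)\leq\inf_{\wt b_T}\ \sup_{b\in\cB}\ \dE\|\wt b_T-b\|_{L^1(D_r)}\leq C\max\bigl(T^{-1/2},\eps_T\bigr).
\end{equation*}
\item[(ii)] Let $\cK$ be a compact subset of $\cB$ containing no map $x\mapsto\gamma x+v$ with $\gamma\in\cI$ and $v\in\dR^d$. Then $K,t_i,g_i,R$ can be chosen so that
\begin{equation*}
\sup_{\rho\in\cI}\ \sup_{b\in\cK}\ \dE\Bigl[\|\estb-b\|_{L^1(D_r)}+|\wh\rho_T-\rho|\Bigr]\leq C_{\cK}\max\bigl(T^{-1/2},\eps_T\bigr).
\end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
The lower bound $c\,\eps_T$ comes from Theorem \ref{T-LOW}. For the other one, take $b(x)=-\kappa x$ and $b'=(1+T^{-1/2})b$. Under $b$, the two functionals \eqref{DRIFT} differ by $T^{-1/2}(b(X_t)-\rho Y_t)$. By \eqref{MOM}, the Kullback divergence is bounded, and the two-point method \cite{T09} gives the lower bound $cT^{-1/2}$.

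We prove the two upper bounds together, with $\cK=\cB$ and $\cI=\{\rho\}$ in case (i). Constants may now depend on $\cK$. By \eqref{DEC}, there is $C_2$ such that every candidate in the definition of $\estb$ has the form
\begin{equation}
\label{CAND}
Mb+v+M''\este\qquad\text{with}\qquad|M|+|v|\leq C_2,\quad|M''|\leq C_1 .
\end{equation}
Let $\Theta$ be the set of $\vartheta=(M,v,\gamma)$ with $|M|+|v|\leq C_2$ and $\gamma\in\cI$. We may assume that it contains $\vartheta_0=(I,0,\rho)$. Write $\dE_\pi$ for the expectation under the stationary version of $(X_t,Y_t)_{t\in\dR}$, which exists by Lemma \ref{L-ERG}. Put
\begin{equation*}
\cM_R(\vartheta)=\dE_\pi\bigl[\Psi_0(Mb+v,\gamma)\bigr],
\end{equation*}
and define $\cM_\infty$ in the same way with $\chi$ replaced by $1$. By \eqref{TRUE}, the bridge $B_0^{b,\rho}$ is symmetric and independent of the pair formed by the past before time $0$ and $W_0^{b,\rho}(1)$. Since $\Psi_0(b,\rho)$ is odd in this bridge, $\cM_R(\vartheta_0)=\cM_\infty(\vartheta_0)=0$.

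\medskip
\noindent\emph{Choice of the instruments.} Set $M'=M-I$, $\gamma'=\gamma-\rho$, and
\begin{equation*}
\Lambda(x,y)=M'b(x)+\gamma'x-(\gamma M'+\gamma'I)y,\qquad\Lambda_t=\Lambda(X_t,Y_t)-\gamma tv .
\end{equation*}
The definition of the residuals gives
\begin{equation}
\label{BRIDGE}
B_0^{Mb+v,\gamma}(t)-B_0^{b,\rho}(t)=t\int_0^1\Lambda_s\dd s-\int_0^t\Lambda_s\dd s .
\end{equation}
We regard $(b,\rho,\gamma,M',v,\gamma')$ as free variables, with $\gamma'=0$ in case (i). The right-hand side of \eqref{BRIDGE} is then linear in $(M',v,\gamma')$.

Suppose that, for all $t\in[0,1]$, it is orthogonal to every bounded continuous function of a finite segment of $(X_s)_{s\leq0}$. Then $\dE_\pi[\Lambda_t\,|\,X_s,\,s\leq0]$ does not depend on $t\in[0,1]$. Taking expectations gives $v=0$, so $(\Lambda_t)$ is stationary. By the ergodic theorem,
\begin{equation*}
Y_0=\dE_\pi[Y_0]+\lim_{t\to\infty}\frac1t\int_0^t\int_{-s}^0b(X_u)\dd u\dd s,
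\end{equation*}
so $\Lambda_0$ is a function of $(X_s)_{s\leq0}$. It is therefore the conditional expectation of $\Lambda_1$. As both variables have the same second moment, $\Lambda_1=\Lambda_0$ almost surely. By \eqref{MINOR}, the continuous function $\Lambda$ is then constant. This means that $M'=-(\gamma'/\gamma)I$ and that $\gamma'(x-b(x)/\gamma)$ is constant. In both cases (i) and (ii), we obtain $(M',v,\gamma')=0$.

Consequently, at each point of the compact set
\begin{equation*}
b\in\cK,\qquad\rho,\gamma\in\cI,\qquad|M'|+|v|+|\gamma'|=1,
\end{equation*}
some time $t$ and some instrument $g$ give a nonzero moment. Each moment is continuous in these variables. Indeed, by \eqref{ERG} it is a uniform limit of finite-time expectations, which are continuous by Gronwall's lemma. Finitely many pairs $(t_i,g_i)$ therefore suffice for the whole set. With this choice, homogeneity gives
\begin{equation*}
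|\cM_\infty(\vartheta)|\geq2c_3|\vartheta-\vartheta_0|\qquad\text{on }\Theta,
\end{equation*}
for some $c_3>0$ which does not depend on $(b,\rho)\in\cK\times\cI$.

\medskip
\noindent\emph{Choice of the truncation.} Let $X^*=1+\sup_{0\leq t\leq1}|X_t|$. As a function of $\vartheta\in\Theta$, the path $W_0^{Mb+v,\gamma}$ is bounded by $CX^*$ and is $CX^*$-Lipschitz in the uniform norm. So $\cM_R-\cM_\infty$ is Lipschitz with constant at most $C\,\dE_\pi[(X^*)^2;\,CX^*>R]$. This tends to $0$ as $R\to\infty$, uniformly in $(b,\rho)$. We fix $R$ such that
\begin{equation}
\label{IDENT}
|\cM_R(\vartheta)|\geq c_3|\vartheta-\vartheta_0|\qquad\text{on }\Theta .
\end{equation}

\medskip
\noindent\emph{Conclusion.} All the drifts \eqref{CAND} are bounded by $C(1+|x|)$. By Gronwall's lemma, there is $r_1\geq r$ such that, for all of them, $\Psi_j$ vanishes unless $X$ stays in $D_{r_1}$ during $[j,j+1]$. Moreover, $\Psi_j$ is a Lipschitz function of the residual path. Thus removing the term $M''\este$ from \eqref{CAND} changes $\overline\Psi_T$ by at most
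\begin{equation*}
E_T=\frac CT\int_{T/2}^T|\este(X_t)|\,\mathbf 1_{D_{r_1}}(X_t)\dd t .
\end{equation*}
The function $\este$ depends only on the first half of the path. Conditioning at time $T/2$ and using \eqref{ERG}, Corollary \ref{C-DENS} and \eqref{REM}, we get $\dE[E_T]\leq C\eps_T+C/T$.

Next, $\Psi_j(Mb+v,\gamma)$ is bounded and Lipschitz in $\vartheta$, with deterministic constants. We apply \eqref{BURK} to it and to its increments in $\vartheta$, with $p$ larger than the dimension of $\Theta$. Kolmogorov's criterion shows that
\begin{equation*}
E_T'=\sup_{\vartheta\in\Theta}\bigl|\overline\Psi_T(Mb+v,\gamma)-\cM_R(\vartheta)\bigr|
\end{equation*}
has expectation at most $CT^{-1/2}$.

Let $\wh\vartheta_T\in\Theta$ correspond to $(\estb,\wh\rho_T)$ through \eqref{CAND}. On $\Omega_T$, by \eqref{STAR}, one of the candidates corresponds to $\vartheta_0$. The definition of the minimizer and \eqref{IDENT} then give
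\begin{equation*}
c_3|\wh\vartheta_T-\vartheta_0|\leq|\cM_R(\wh\vartheta_T)|\leq2E_T+2E_T' .
\end{equation*}
Since the loss is bounded, the result follows from \eqref{CAND} and \eqref{REM}.
\end{proof}

\begin{rem}
The gain is due to $\rho<0$, and not to our class or our loss. For $\rho=0$, the laws $\dP_\sigma$ have divergence at most $CT\tau^2$ from the law of the linear model. The choice $m=\lceil T^{1/(2\beta+d)}\rceil$ then gives the classical lower bound $cT^{-\beta/(2\beta+d)}$, even for the shape loss on $\cB_0$.
\end{rem}

\begin{rem}
Some restriction is needed in Theorem \ref{T-FULL} (ii). For $b(x)=\theta x$, the functional \eqref{DRIFT} equals $(\theta+\rho)X_t-\theta\rho\int_0^tX_s\dd s$, as computed in \cite{BPS14}. It is unchanged when $\theta$ and $\rho$ are exchanged.
\end{rem}

\begin{rem}
Our estimators are designed to identify the optimal rates. They use $\beta$, $\kappa$ and $L$, the net $\cN_T$ is exponentially large, and the instruments come from a compactness argument. We do not address adaptation, fast computation, or the range $\beta\leq1$.
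\end{rem}

\section{SOME TECHNICAL TOOLS}
\label{SC-TOOLS}

As in \cite{BPS14}, we work with the Markov process $\Phi_t=(X_t,Y_t)$. It solves the degenerate equation
\begin{equation*}
\dd X_t=a(\Phi_t)\dd t+\dd W_t,\qquad\dd Y_t=b(X_t)\dd t,\qquad a(x,y)=b(x)+\rho(x-y).
\end{equation*}
We write $\dP_z$ for its law when $\Phi_0=z=(x,y)$, and $(\cF_t)$ for its filtration. In this section $R$ denotes a generic radius.

\begin{lem}
\label{L-ERG}
For every $R>0$, there is $R'\geq R$ such that, for all $|z|\leq R$,
\begin{equation}
\label{MINOR}
\dP_z\Bigl(\Phi_1\in\dd z',\ \sup_{t\leq1}|\Phi_t|\leq R'\Bigr)\geq c\,\mathbf 1_{\{|z'|\leq R\}}\dd z' .
\end{equation}
The process has a unique invariant law $\pi$. For every $p\geq1$ and every measurable $F$ with $|F(z)|\leq(1+|z|)^p$,
\begin{gather}
\label{MOM}
\dE_z|\Phi_t|^p\leq Ce^{-ct}|z|^p+C,\\
\label{ERG}
\bigl|\dE_z[F(\Phi_t)]-\pi(F)\bigr|\leq Ce^{-ct}(1+|z|)^p .
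\end{gather}
\end{lem}

\begin{proof}
We have $Y_t'=b(Y_t+V_t)$. Hence \eqref{CONF} and the Lipschitz bound give
\begin{equation*}
|Y_t|\leq e^{-\kappa t}|Y_0|+L\int_0^te^{-\kappa(t-s)}(1+|V_s|)\dd s .
\end{equation*}
As $V$ is a stable Ornstein-Uhlenbeck process, \eqref{MOM} follows.

To prove \eqref{MINOR}, let $B$ be a Brownian motion. For $\zeta=(\zeta_1,\zeta_2)\in\dR^{2d}$, define $\Phi^\zeta=(X^\zeta,Y^\zeta)$ by
\begin{equation*}
X_t^\zeta=x+B_t+t\zeta_1+t(1-t)\zeta_2,\qquad Y_t^\zeta=y+\int_0^tb(X_s^\zeta)\dd s .
\end{equation*}
Fix a constant which bounds $\sup_{t\leq1}|B_t|$ on an event $\Omega_1$ of probability at least $3/4$. Given $z'=(x',y')$ with $|z'|\leq R$, take $\zeta_1=x'-x-B_1$. On $\Omega_1$, condition \eqref{CONF} at the points $t(1-t)\zeta_2$ and the Lipschitz bound give
\begin{equation*}
\langle Y_1^\zeta-y',\zeta_2\rangle\leq C|\zeta_2|-\frac\kappa6|\zeta_2|^2 .
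\end{equation*}
By Brouwer's theorem, $Y_1^\zeta=y'$ for some $|\zeta_2|\leq C$. So there is a fixed ball $\mathcal Z$ whose image under $\zeta\mapsto\Phi_1^\zeta$ covers $\{|z'|\leq R\}$ on $\Omega_1$. This map is $C$-Lipschitz. Hence, for every Borel set $E\subset\{|z'|\leq R\}$,
\begin{equation}
\label{LEB}
\mathrm{Leb}\{\zeta\in\mathcal Z:\Phi_1^\zeta\in E\}\geq c\,\mathrm{Leb}(E)\qquad\text{on }\Omega_1 .
\end{equation}
On $\Omega_1$, all the paths $\Phi^\zeta$ with $\zeta\in\mathcal Z$ stay in a fixed ball, whose radius we call $R'$.

By Girsanov's theorem, $\Phi^\zeta$ has law $\dP_z$ under the density
\begin{equation*}
Z^\zeta=\exp\Bigl(\int_0^1\alpha_t^\zeta\cdot\dd B_t-\frac12\int_0^1|\alpha_t^\zeta|^2\dd t\Bigr),\qquad
\alpha_t^\zeta=a(\Phi_t^\zeta)-\zeta_1-(1-2t)\zeta_2 .
\end{equation*}
As $\alpha_t^\zeta$ is $C$-Lipschitz in $\zeta$, Burkholder's inequality and Kolmogorov's criterion give $\dE\sup_{\zeta\in\mathcal Z}|\log Z^\zeta|\leq C$. So $\inf_{\zeta\in\mathcal Z}Z^\zeta\geq c$ on a subset of $\Omega_1$ of probability at least $1/2$. Averaging Girsanov's formula over $\zeta\in\mathcal Z$ and using \eqref{LEB}, we obtain \eqref{MINOR}.

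We finally use Harris' theorem in the form of \cite{HM11}. Suppose that a Markov kernel $P$ satisfies $PU\leq U/2+C_0$ for some $U\geq0$, and is bounded below on $\{U\leq5C_0\}$ by a fixed measure of mass $c_0>0$. Then it has a unique invariant law, to which it converges geometrically in the norm weighted by $1+U$, with constants depending only on $C_0$ and $c_0$. By \eqref{MOM} and an iteration of \eqref{MINOR}, this applies to $U(z)=|z|^p$ and to the transition kernel at a large integer time. This gives \eqref{ERG}.
\end{proof}

\begin{cor}
\label{C-VAR}
Let $p\geq2$ and let $\omega$ be a real function on an interval $J\subset\dR_+$. If $|F(z)|\leq(1+|z|)^p$, then
\begin{equation}
\label{VAR1}
\dE\Bigl|\int_J\omega(t)\bigl(F(\Phi_t)-\pi(F)\bigr)\dd t\Bigr|^2\leq C\|\omega\|_2^2 .
\end{equation}
Let $h=u_0+\frac12\Delta u$, where $u\in C^2$ and $|u_0|+|u|+|\nabla u|\leq\eta(1+|x|)^p$. There is a constant $\bar h$, with $|\bar h|\leq C\eta$, such that for all compact $J$ and Lipschitz $\omega$,
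\begin{equation}
\label{VAR2}
\dE\Bigl|\int_J\omega(t)\bigl(h(X_t)-\bar h\bigr)\dd t\Bigr|^2\leq C\eta^2\bigl(\|\omega\|_2^2+\|\omega\|_\infty^2+\|\omega'\|_1^2\bigr).
\end{equation}
Finally, let $F_j=F((\Phi_{j+t})_{-K\leq t\leq1})$ with $|F|\leq1$. For $j_0\geq K$ and $N\geq1$,
\begin{equation}
\label{BURK}
\dE\Bigl|\sum_{j=j_0}^{j_0+N-1}\bigl(F_j-\dE_\pi[F_0]\bigr)\Bigr|^p\leq CN^{p/2}.
\end{equation}
\end{cor}

\begin{proof}
Put $\overline F=F-\pi(F)$. By \eqref{MOM} and \eqref{ERG}, we have $|\dE[\overline F(\Phi_s)\overline F(\Phi_t)]|\leq Ce^{-c|t-s|}$, which gives \eqref{VAR1}. By It\^o's formula,
\begin{equation*}
h(X_t)\dd t=\dd u(X_t)-\nabla u(X_t)\cdot\dd W_t+(u_0-a\cdot\nabla u)(\Phi_t)\dd t .
\end{equation*}
We treat the three terms by integration by parts, It\^o's isometry and \eqref{VAR1} respectively. This gives \eqref{VAR2} with $\bar h=\pi(u_0-a\cdot\nabla u)$.

For \eqref{BURK}, write $F_j-\dE[F_j]$ as the sum over $0\leq i\leq j$ of $\dE[F_j|\cF_{j+1-i}]-\dE[F_j|\cF_{j-i}]$. For fixed $i$, these are martingale differences in $j$, of $L^p$ norm at most $Ce^{-ci}$ by Lemma \ref{L-ERG}. In addition, $|\dE[F_j]-\dE_\pi[F_0]|\leq Ce^{-cj}$. It remains to apply Burkholder's inequality and to sum over $i$.
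\end{proof}

\begin{cor}
\label{C-DENS}
Under $\pi$, the law of $X$ has a density bounded by $C$.
\end{cor}

\begin{proof}
Let $F\in C_c^\infty(\dR^d)$ and $u=G*F$. Stationarity gives $\pi(\frac12\Delta u+a\cdot\nabla u)=0$, that is $\pi(F)=\pi(u+a\cdot\nabla u)$. For a nonnegative mollifier $\varphi$, put
\begin{equation*}
p_\varphi(x)=\dE_\pi[\varphi(x-X_0)],\qquad\wt p_\varphi(x)=\dE_\pi\bigl[(1+|a(\Phi_0)|)\,\varphi(x-X_0)\bigr].
\end{equation*}
The choice $F=\varphi(x-\cdot)$ shows that $p_\varphi\leq(G+|\nabla G|)*\wt p_\varphi$. By H\"older's inequality, $\|\wt p_\varphi\|_{d+1}\leq C\|p_\varphi\|_\infty^{d/(d+1)}$. Since $G$ and $\nabla G$ belong to $L^{(d+1)/d}$, we get $\|p_\varphi\|_\infty\leq C\|p_\varphi\|_\infty^{d/(d+1)}$. Thus $p_\varphi\leq C$, uniformly in $\varphi$.
\end{proof}

The next two lemmas are deterministic.

\begin{lem}
\label{L-ENT}
For $0<\eta\leq1$, the set $\cB$ contains an $\eta$-net for $\|\cdot\|_*$ of cardinality at most $\exp(C\eta^{-d/(\beta+1)})$.
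\end{lem}

\begin{proof}
Convolution by $G$ gains two derivatives in the scale $B^s_{\infty,\infty}$. So, for $f\in\cB$ and $i\in\dZ^d$, the restriction of $G*f$ to $i+[0,1]^d$ has $B^{\beta+2}_{\infty,\infty}$ norm at most $C(1+|i|)$. The unit ball of this space is covered by $\exp(C\delta^{-d/(\beta+1)})$ balls of radius $\delta$ in $C^1$, see \cite[Section 3.3]{ET96}. One ball suffices when $\delta$ is large. We use $\delta=c\eta(1+|i|)^{\beta+2}$ on the cube indexed by $i$. The result follows, since $\sum_i(1+|i|)^{-d(\beta+2)/(\beta+1)}$ is finite.
\end{proof}

\begin{lem}
\label{L-INT}
Every $f\in\cB$ has a decomposition \eqref{DEC} satisfying \eqref{INT}. If $\|e_f\|_{L^\infty(D_{r_0})}\leq1/2$, then $M_f$ is invertible and $|M_f^{-1}|\leq C$.
\end{lem}

\begin{proof}
By \eqref{CONF}, for every $f\in\cB$ and every unit vector $u$,
\begin{equation}
\label{SPREAD}
\langle u,f(-r_0u)-f(r_0u)\rangle\geq2 .
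\end{equation}
Thus $b_0=1$ and the coordinates $b_1,\dots,b_d$ of $b$ are linearly independent on $D_{r_0}$. We can therefore find smooth $\varphi_0,\dots,\varphi_d$, supported in $D_{r_0}$, with $\int\varphi_ib_j=\delta_{ij}$. For drifts close to $b$, bounded linear combinations of the same functions have this property. By compactness of $\cB$, the $C^1$ norms of the $\varphi_i$ can thus be bounded uniformly in $b$.

Put $e_f=f-\sum_i(\int f\varphi_i)\,b_i$, which defines $M_f$ and $v_f$. Let $q$ be smooth and compactly supported in the interior of $D_{r+1}$. The function $\wt q=q-\sum_i(\int qb_i)\varphi_i$ is orthogonal to all the $b_j$, so that
\begin{equation*}
\Bigl|\int e_f\,q\Bigr|=\Bigl|\int f\,\wt q\,\Bigr|\leq C\,[f]_{r+1}\|\nabla q\|_\infty .
\end{equation*}
Let $k_\eta$ be a smooth kernel of order larger than $\beta$ with bandwidth $\eta<1$, supported in the ball of radius $\eta$. Then $|e_f-k_\eta*e_f|\leq C\eta^\beta$. By the last display and duality,
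\begin{equation*}
\|k_\eta*e_f\|_{L^1(D_r)}\leq C\eta^{-1}[f]_{r+1},\qquad
\|k_\eta*e_f\|_{L^\infty(D_r)}\leq C\eta^{-d-1}[f]_{r+1}.
\end{equation*}
The choices $\eta=c[f]_{r+1}^{1/(\beta+1)}$ and $\eta=c[f]_{r+1}^{1/(d+2)}$ give \eqref{INT}.

Finally, \eqref{SPREAD} implies $2\leq2Lr_0|M_f^{\top}u|+2\|e_f\|_{L^\infty(D_{r_0})}$ for every unit vector $u$. This proves the last assertion.
\end{proof}

We come to the main step. It recovers $\int fq$ from the integral of $f$ along a path, by means of a weight which is orthogonal to every function of either endpoint. Let $\mu_R$ be the law of $(\Phi_t)_{0\leq t\leq1}$ started uniformly on $\{|z|\leq R\}$ and conditioned to stay in this ball. By Girsanov's theorem, the conditioning event has probability at least $c$.

\begin{lem}
\label{L-KEY}
Let $r\geq1$, and let $R$ be large enough in terms of $r$. For every $q\in\cQ_r$, there is a real random variable $H$ such that $\dE_{\mu_R}|H|^p\leq C$ for each $p$, uniformly in $q$, and such that, for every continuous $f$,
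\begin{equation*}
\dE_{\mu_R}[H\,|\,\Phi_0]=\dE_{\mu_R}[H\,|\,\Phi_1]=0,\qquad
\dE_{\mu_R}\Bigl[H\int_0^1f(X_t)\dd t\Bigr]=\int fq\dd x .
\end{equation*}
\end{lem}

\begin{proof}
Let $\dW$ be the $\sigma$-finite measure under which $\Phi_0$ is distributed according to Lebesgue measure, $X-X_0$ is a Brownian motion, and $Y'=b(X)$. Let $\phi>0$ be the principal Dirichlet eigenfunction of $-\frac12\Delta$ in $D_{r+1}$, with eigenvalue $\lambda_1$ and $\int\phi^2=1$. Put
\begin{equation*}
\dd\dQ=e^{\lambda_1}\phi(X_0)\phi(X_1)\,\mathbf 1_{\{X\text{ stays inside }D_{r+1}\}}\dd\dW .
\end{equation*}
Under $\dQ$, the process $X$ is the stationary reversible diffusion
\begin{equation*}
\dd X_t=\nabla\log\phi(X_t)\dd t+\dd B_t,
\end{equation*}
whose generator we denote by $\cA$. Given $X$, each $Y_t$ is distributed according to Lebesgue measure. Hence $\Phi_t$ has distribution $\phi^2(x)\dd x\dd y$. Moreover, the reversed path $(\Phi_{1-t})$ has the same description, with $b$ replaced by $-b$.

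Recall that $b_0=1$. By \eqref{DEFQ}, the functions $b_iq$, for $0\leq i\leq d$, have zero integral. So there are $C^1$ vector fields $F_i$, supported in $D_r$ and bounded by $C$, such that $\Div F_i=b_iq$. They are obtained by integrating in one variable at a time. Fix $\alpha\in C_c^\infty((0,1)\times\dR^d)$ with integral $1$, and set
\begin{equation*}
u(t,x,y)=\frac{\alpha(t,y)\,q(x)}{\phi^2(x)},\qquad
\nu(t,x,y)=\frac{F_0(x)\,\partial_t\alpha(t,y)+\sum_{i=1}^dF_i(x)\,\partial_{y_i}\alpha(t,y)}{\phi^2(x)} .
\end{equation*}
Then $\nabla_xu$ and $\nu$ are bounded by $C$, and
\begin{equation}
\label{TRANS}
\phi^{-2}\Div_x(\phi^2\nu)=\partial_tu+b\cdot\nabla_yu .
\end{equation}
Consider the stochastic integral
\begin{equation*}
N_t=\int_0^t\bigl(\tfrac12\nabla_xu-\nu\bigr)(s,\Phi_s)\cdot\dd B_s .
\end{equation*}
Since $\alpha$ has compact support and $Y'$ is bounded under $\dQ$, the process $N$ vanishes outside a set $\{|Y_0|\leq C\}$. This set has bounded $\dQ$-measure, so all the moments of $N_1$ are bounded.

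By \eqref{TRANS}, the Stratonovich differential of $\nu$ along $X$ is
\begin{equation*}
\nu\circ\dd X=\nu\cdot\dd B+\tfrac12(\partial_tu+b\cdot\nabla_yu)\dd t .
\end{equation*}
Combining this with It\^o's formula for $u$, we find that, for $s\leq t$,
\begin{equation}
\label{FB}
N_t-N_s=\frac{u(t,\Phi_t)-u(s,\Phi_s)}2-\frac12\int_s^t\cA u(\tau,\Phi_\tau)\dd\tau-\int_s^t\nu(\tau,\Phi_\tau)\circ\dd X_\tau .
\end{equation}
Relation \eqref{TRANS} is preserved when $(b,u(t,\cdot),\nu(t,\cdot))$ is replaced by $(-b,u(1-t,\cdot),-\nu(1-t,\cdot))$. Let $\wt N$ be the corresponding stochastic integral along the reversed path, so that it also satisfies \eqref{FB}. A Stratonovich integral changes sign under time reversal, and we have changed the sign of $\nu$. Hence the two integrals in \eqref{FB} are unchanged, while the boundary term changes sign. As $u(0,\cdot)=0$, this gives $\wt N_1-\wt N_{1-t}=N_t-u(t,\Phi_t)$, that is
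\begin{equation*}
N_1=u(t,\Phi_t)+(N_1-N_t)+(\wt N_1-\wt N_{1-t}).
\end{equation*}
The last two terms are martingale increments issued from time $t$, one forward and one backward. So, for every $t\in[0,1]$ and every locally bounded measurable $F$,
\begin{equation}
\label{DUAL}
\int N_1F(\Phi_t)\dd\dQ=\iint F(x,y)\,\alpha(t,y)\,q(x)\dd x\dd y .
\end{equation}

Take $R$ so large that, $\dQ$-almost everywhere on $\{N_1\neq0\}$, the path stays in $\{|z|\leq R\}$. On such paths, $\dd\mu_R/\dd\dW$ is a constant, bounded from above and below, times
\begin{equation*}
Z=\exp\Bigl(\int_0^1a(\Phi_t)\cdot\dd X_t-\frac12\int_0^1|a(\Phi_t)|^2\dd t\Bigr).
\end{equation*}
Since $a$ is bounded on the ball, every power of $1/Z$ has bounded $\dW$-integral over these paths. By the Cauchy-Schwarz inequality, $H=N_1\dd\dQ/\dd\mu_R$ has bounded moments under $\mu_R$. The conditional expectations vanish by \eqref{DUAL} with $t=0$ and $t=1$. The last identity follows by integrating \eqref{DUAL} over $t$.
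\end{proof}

\begin{lem}
\label{L-SB}
For every $r\geq r_0$ and $p\geq2$, there is $r'\geq r$ such that \eqref{SB} holds with probability at least $1-C/\ell$.
\end{lem}

\begin{proof}
Take $R\geq r$ as in Lemma \ref{L-KEY}, and such that $\pi(|z|\leq R)\geq1/2$. Let $r'=R'$ be given by \eqref{MINOR}.

\medskip
\noindent\emph{Splitting.} By disintegrating \eqref{MINOR}, we obtain laws $\Pi_{z,z'}$ on paths of duration $1$ such that
\begin{equation*}
\dP_z\geq c\int_{|z'|\leq R}\Pi_{z,z'}\dd z'\qquad\text{for }|z|\leq R .
\end{equation*}
For almost every $z'$, these paths go from $z$ to $z'$, satisfy $Y'=b(X)$, and stay in the ball of radius $r'$.

Define a law $\Pi^*_{z,z'}$ on paths of duration $3$ as follows. Draw the middle third from $\mu_R$, and call its endpoints $z_1$ and $z_2$. Then draw the first and last thirds independently, from $\Pi_{z,z_1}$ and $\Pi_{z_2,z'}$. By the Markov property, there is $c_0>0$ such that, for $|z|\leq R$, the law $\dP_z$ on $[0,3]$ dominates $c_0$ times the average of $\Pi^*_{z,z'}$ over $|z'|\leq R$.

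We may therefore construct $\Phi$ successively on the segments $[3i,3i+3]$ in the following way. If $|\Phi_{3i}|\leq R$, toss a coin with success probability $c_0$. In case of success, draw $\Phi_{3i+3}$ uniformly in the ball, and the segment from $\Pi^*_{\Phi_{3i},\Phi_{3i+3}}$. In case of failure, use the residual law. If $|\Phi_{3i}|>R$, use $\dP_{\Phi_{3i}}$. Given the coins and all the $\Phi_{3i}$, the segments are independent.

Call a segment active if its coin is a success and it is contained in one of the intervals $[(j+\frac18)\ell,(j+\frac38)\ell]$, on which the window equals $1$. Each of these intervals contains $\ell/12+O(1)$ segments. By \eqref{BURK} and the orthogonality of the centered coins, its number of active segments differs from $c_0\,\pi(|z|\leq R)\,\ell/12$ by a variable with second moment at most $C\ell$. Call a block good if it contains at least $c_0\ell/48$ active segments. By Chebyshev's inequality, each block is good with probability at least $1-C/\ell$. By Markov's inequality, with probability at least $1-C/\ell$, at least $n/2$ blocks are good.

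\medskip
\noindent\emph{One active segment.} Let $f\in\cN_T$ with $[f]_r>0$. Choose a coordinate $h$ of $f$ and $q\in\cQ_r$ such that $\int hq\geq c[f]_r$. Under $\Pi^*_{z,z'}$, let $S=\int_0^3h(X_t)\dd t$, and let $H$ be the variable of Lemma \ref{L-KEY}, evaluated on the middle third. Given the middle third, the contributions of the first and last thirds to $S$ have expectations which depend only on $z_1$ and $z_2$ respectively. Hence, if $S'$ is an independent copy of $S$,
\begin{equation*}
\int hq=\dE[HS]=\dE[H(S-S')] .
\end{equation*}
The integral $\int_0^3b(X_t)\dd t$ is determined by $z$ and $z'$. So \eqref{DEC} gives $|S-S'|\leq6\|e_f\|_{L^\infty(D_{r'})}$. For $\delta>0$, put
\begin{equation*}
\omega(\delta)=\dE\Bigl[\min\Bigl(1,\frac{|S-S'|^2}{\delta^2}\Bigr)\Bigr].
\end{equation*}
We apply the Cauchy-Schwarz inequality on $\{|S-S'|\leq\delta\}$ and H\"older's inequality on its complement. This gives
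\begin{equation}
\label{ONE}
[f]_r\leq C_3\Bigl(\delta\sqrt{\omega(\delta)}+\|e_f\|_{L^\infty(D_{r'})}\,\omega(\delta)^{1-1/p}\Bigr).
\end{equation}
Let $A$ be a large constant, to be chosen below. If $[f]_r\leq2C_3\|e_f\|_{L^\infty(D_{r'})}(A/\ell)^{1-1/p}$, then $f$ satisfies \eqref{SB}. Otherwise, put
\begin{equation*}
\delta_f=\frac{[f]_r}{2C_3}\sqrt{\frac\ell A}\,.
\end{equation*}
Then \eqref{ONE} forces $\omega(\delta_f)\geq A/\ell$, for all $z$ and almost all $z'$ in the ball.

\medskip
\noindent\emph{Union bound.} Esseen's inequality \cite{E68} states that, for independent real variables $S_i$ with independent copies $S_i'$,
\begin{equation*}
\sup_{x\in\dR}\dP\Bigl(\Bigl|\sum_iS_i-x\Bigr|\leq\frac\delta2\Bigr)\leq
C\biggl(\sum_i\dE\Bigl[\min\Bigl(1,\frac{|S_i-S_i'|^2}{\delta^2}\Bigr)\Bigr]\biggr)^{-1/2},
\end{equation*}
where $C$ is absolute. Condition on the coins, on all the $\Phi_{3i}$, and on the segments which are not active. The variables $A_j(h)$ become independent. For each good block, the probability that $|A_j(h)|\leq\delta_f/2$ is at most $CA^{-1/2}$.

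Suppose that there are at least $n/2$ good blocks. If $\Gamma_T(f)<\delta_f/8$, then at least $n/4$ good blocks satisfy $|A_j(h)|\leq\delta_f/2$. This has conditional probability at most $2^n(CA^{-1/2})^{n/4}$. Since $\log|\cN_T|\leq Cn$, we can fix $A$ such that the sum of these probabilities over $f\in\cN_T$ is at most $e^{-n}\leq C/\ell$. Finally, the inequality $\Gamma_T(f)\geq\delta_f/8$ implies \eqref{SB}.
\end{proof}

\section{A STATISTICAL TESTING PROCEDURE}
\label{SC-TEST}

The Durbin-Watson test of \cite{BPS14} decides whether the noise is Brownian under the assumption that the drift is linear. The minimum of our contrast answers the same question for an unknown drift in $\cB$. Consider the hypotheses
\begin{equation*}
\cH_0:\ \rho=0\qquad\text{and}\qquad\cH_1:\ \rho\in\cI,
\end{equation*}
and the statistic $\wh Z_T=\Gamma_T(\estf)$. We reject $\cH_0$ when $\wh Z_T\leq1$.

\begin{thm}
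\label{T-TEST}
Uniformly over $b\in\cB$, and over $\rho\in\cI$ under $\cH_1$, both error probabilities of this test are at most $C\,T^{-(\beta+1)/(\beta+d+1)}$.
\end{thm}

\begin{proof}
Under $\cH_1$, inequality \eqref{SMALL} gives $\dP(\wh Z_T>1)\leq C/\ell$.

Under $\cH_0$, the process $X$ is itself Markov, and we apply the arguments of Section \ref{SC-TOOLS} with $\Phi=X$ and $a=b$. In Lemma \ref{L-ERG}, the moment bound follows from \eqref{CONF} and It\^o's formula, and the minorization is obtained with $\zeta_2=0$. In Lemma \ref{L-KEY}, the function $\alpha$ depends only on $t$. Only the field $F_0$ is then used, so the constraint $\int bq=0$ is not needed. Denote by $[f]_r^\circ$ the seminorm defined without this constraint.

We run the proof of Lemma \ref{L-SB} with $p=2$ and the bound $|S-S'|\leq C$. It shows that, with probability at least $1-C/\ell$,
\begin{equation*}
[f]_{r_0}^\circ\leq C\ell^{-1/2}\bigl(\Gamma_T(f)+1\bigr)\qquad\text{for all }f\in\cN_T .
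\end{equation*}
By \eqref{SPREAD}, no $f\in\cB$ is constant on $D_{r_0}$. By compactness, $[f]_{r_0}^\circ\geq c$ on $\cB$. On the above event, we thus have $\wh Z_T\geq c\sqrt\ell-1>1$ for large $T$. Since $\ell$ is of order $T^{(\beta+1)/(\beta+d+1)}$, the proof is complete.
\end{proof}

\end{document}
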